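# A Multiscale Variation Method for Lipschitz Functions and Nonsmooth Bilevel Nash Equilibrium Problems with a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** When constrained followers react to the leaders of a bilevel Nash equilibrium problem, the leaders' reduced costs are in general neither smooth nor convex. We define a randomized derivative-free method for such costs. For any $L$-Lipschitz function of $d$ variables with initial gap $\Delta$, it finds with high probability a $(\delta,\varepsilon)$-Goldstein stationary point from $\tilde O(d^2(1+\Delta/(\delta\varepsilon)))$ function values, where $L$ enters only through logarithms. Two separate lower bounds show that, among bounds polylogarithmic in $L/\varepsilon$, neither the exponent of $d$ nor that of $\Delta/(\delta\varepsilon)$ can be lowered. The values must be exact or accurate to $\tilde O(d)$ bits, and only evaluations are counted. The same upper bound holds for two-leader problems whose reduced game has a coercive potential and whose followers' equilibrium is unique, locally Lipschitz and computable. If each reduced cost is also convex in its leader's own strategy, we obtain error estimates for the equilibrium conditions, and every cluster point is almost surely a solution.

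**Keywords:** bilevel Nash equilibrium problem, potential game, derivative-free optimization, Goldstein stationarity, cutting planes, error estimation, oracle complexity.

## 1 Introduction

Games in which several leaders anticipate the equilibrium reaction of several followers are standard models of electricity markets, networks and sequential oligopolies. Caruso, Ceparano and Morgan [4] sought a derivative-free method for these problems with global convergence and error estimates. They obtained one, built on the local variation method (LVM), for a smooth strongly convex potential in the upper level and a lower-level game that does not depend on the leaders' choices.

Here the lower level does depend on those choices. The data are

- two leaders, with strategies $x_i\in\mathbb R^{p_i}$ and costs $l_i(x,y)$;
- for each $x=(x_1,x_2)$, a possibly constrained game $\Omega_x$ among the followers, with a unique Nash equilibrium $y(x)$.

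With the reduced costs $\varphi_i(x)=l_i(x,y(x))$, the problem is

$$
(\mathrm{BNP})\qquad\text{find }(\bar x,y(\bar x))\text{ such that }\bar x_i\in\operatorname*{Arg\,min}_{x_i}\varphi_i(x_i,\bar x_{-i}),\quad i=1,2 .
$$

Smoothness is lost even for quadratic data. Suppose that a leader chooses $(a,b)$ and that two followers project $a-b$ and $b-a$ onto $[0,+\infty[$. The cost $a^2+b^2+2(y_1+y_2)$ reduces to $a^2+b^2+2|a-b|$, the function of [4, Example 2.1]. The LVM stalls at the nonstationary point $(1,1)$, whatever its range. The central question is therefore how many values are needed to make progress on a general Lipschitz function.

Let $\partial f$ be the Clarke subdifferential [5] and $B(x,\delta)$ the closed Euclidean ball. Following Goldstein [11] and Zhang et al. [23], set

$$
\partial_\delta f(x)=\operatorname{conv}\bigcup_{p\in B(x,\delta)}\partial f(p),
$$

and call $x$ *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

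Our main result, Theorem 4.1, concerns a *multiscale variation method* (MVM). From any point that is not $(\delta,\varepsilon)$-stationary, it decreases a Lipschitz function by $\delta\varepsilon/16$ with high probability, using $\tilde O(d^2)$ values. Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of the parameters and of the inverse failure probability. The table compares the resulting bound with the closest ones in the literature. Here $\Delta$ bounds the initial gap, and only the terms proportional to $\Delta$ are shown.

| Source | Functions | Information | Evaluations |
|---|---|---|---|
| Zhang et al. [23], Davis et al. [6] | Lipschitz | values and gradients | $\tilde O(L^2\Delta/(\delta\varepsilon^3))$ |
| Kornowski and Shamir [16] | Lipschitz | values | $O(dL^2\Delta/(\delta\varepsilon^3))$ |
| Davis et al. [6] | Lipschitz | values and gradients | $\tilde O(dL\Delta/(\delta\varepsilon^2))$ |
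| Davis et al. [6] | Lipschitz, weakly convex | values and gradients | $\tilde O(d\Delta/(\delta\varepsilon))$ |
| Corollary 4.1 | Lipschitz | values | $\tilde O(d^2\Delta/(\delta\varepsilon))$ |

Our bound improves on [16] when $d\ll(L/\varepsilon)^2$. When $d\ll L/\varepsilon$ it also improves on both gradient-based bounds for Lipschitz functions. If one gradient is charged as $d$ values, it attains the weakly convex rate of [6] without weak convexity. In particular, one descent step needs, up to logarithms, as many values as Protasov's method [20] needs to minimize a convex function.

For comparison, the exponent $3$ of $1/\varepsilon$ is optimal among dimension-free bounds [14], and deterministic methods need exponentially many queries in $d$ [8, 15]. The analysis of nonsmooth direct search with random polling in [18] carries a factor $\varepsilon^{1-d}$.

**Remark 1.1** (Scope). Theorem 4.3 gives the lower bounds $\tilde\Omega(d^2)$ and $\Omega(d\Delta/(\delta\varepsilon))$, each in a stated range of parameters. Thus each exponent in our bound is optimal, but we do not prove a lower bound of order $d^2\Delta/(\delta\varepsilon)$. The method computes centroids exactly and its constants are very large, so we make no claim about running time.

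**Remark 1.2** (Origin of the ideas). The outer loop is a cutting-plane search for a descent direction, as in [6]. It needs $\tilde O(d)$ cuts, so each cut must cost $\tilde O(d)$ values. This requires a place and a scale at which the function is nearly affine *and* the candidate direction fails to descend. Such places may be very rare, and the procedure that finds them is the main new ingredient. It draws on Preiss's principle that nearly maximal slopes force differentiability [19], on quantitative differentiation across scales [10], and on linearity testing [2, 13].

Section 2 states the assumptions on (BNP), and Section 3 collects four lemmas. Section 4 analyzes the MVM (Section 4.1), applies it to (BNP) (Section 4.2) and proves the lower bounds (Section 4.3).

## 2 Existence and approximate stationarity for (BNP)

We start from the lower level.

**$(\mathcal F)$** Each $\Omega_x$ has a unique Nash equilibrium $y(x)$. The map $y$ is locally Lipschitz, and a deterministic Borel routine computes it to any prescribed accuracy.

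**Remark 2.1.** Assumption $(\mathcal F)$ holds whenever $y(x)$ is obtained from the fixed point of a computable contraction that is uniform and Lipschitz in $x$. Examples are the relaxed best response maps of ratio-bounded games [4, Lemma 3.2] and the projected gradient maps of strongly monotone Lipschitz games on fixed closed convex sets. In both cases the constants must be uniform in $x$, and the followers' gradients must be Lipschitz in $x$.

In the upper level we assume the following.

**$(\mathcal L)$** The costs $l_1$ and $l_2$ are locally Lipschitz.

**$(\mathcal G)$** There is a function $P$ with bounded sublevel sets such that, for all $i$, $x$ and $x_i'$,
$$
\varphi_i(x_i',x_{-i})-\varphi_i(x)=P(x_i',x_{-i})-P(x).
$$

This identity holds, for instance, when the leaders share a cost up to terms that depend only on the rival's strategy, as in the quasi-potential games of [17]. When $y$ is constant, it follows from the potential assumption of [4].

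Fix a starting point $x^0$. In the statements about (BNP), $\Delta\ge P(x^0)-\inf P$, and $L$ is a Lipschitz constant of $\varphi_1$ and $\varphi_2$ on the set of points within distance $2$ of $\{P\le P(x^0)\}$. We call $x$ *$(\delta,\varepsilon)$-stationary for (BNP)* if $x_i$ is $(\delta,\varepsilon)$-stationary for $\varphi_i(\cdot,x_{-i})$, for $i=1,2$.

**Proposition 2.1.** *Assume $(\mathcal F)$, $(\mathcal L)$ and $(\mathcal G)$. Then (BNP) has a solution. Suppose moreover that each $\varphi_i$ is convex in $x_i$, that $\delta\le1$, and that $x$ is $(\delta,\varepsilon)$-stationary for (BNP) with $P(x)\le P(x^0)$. Then*
$$
\varphi_i(x)\le\varphi_i(x_i',x_{-i})+2L\delta+\varepsilon\|x_i'-x_i\|\quad\text{for all }i\text{ and }x_i'. \tag{1}
$$

*Proof.* Any increment of $P$ is a sum of two unilateral increments of the $\varphi_i$. So $P$ is continuous and has a minimizer, which gives a solution.

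If $g$ is a subgradient of $\varphi_i(\cdot,x_{-i})$ at a point of $B(x_i,\delta)$, convexity gives
$$
\varphi_i(x_i',x_{-i})\ge\varphi_i(x)-2L\delta+\langle g,x_i'-x_i\rangle .
$$
This inequality is preserved under convex combinations of such $g$, and one combination has norm at most $\varepsilon$. $\square$

## 3 Preliminary results

The first lemma combines two known facts, [12, Theorem 4.1] and [1, Theorem 3].

**Lemma 3.1.** *Let $K\subset\mathbb R^d$ be a convex body with centroid $w$ and covariance $\Sigma$. Then $\|\Sigma^{-1/2}(v-w)\|\le\sqrt{d(d+2)}$ for all $v\in K$. For $g\neq0$ and $t\ge 0$, the half-space $\{v:\langle g,v-w\rangle\ge t\|\Sigma^{1/2}g\|\}$ contains at least a fraction $1/e-t$ of the volume of $K$.*

The second lemma says that a random zoom either finds a larger slope or sees a nearly constant one.

**Lemma 3.2.** *Let $\rho>0$, $0<\alpha\le1/6$ and $N\in\mathbb N$. Assign a real "rate" to each dyadic subinterval of $[0,1]$, so that each rate is the mean of the rates of the two halves. Suppose that the rate of $[0,1]$ lies in $[(1-2\alpha)\rho,(1+\alpha)\rho]$.*

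*Draw $t\in[0,1]$ and $j\in\{N+1,\dots,2N\}$ uniformly and independently. Let $\rho_i$ be the rate of the dyadic interval $I_i$ of length $2^{-i}$ that contains $t$. With probability at least $1-13\alpha$, one of the following holds:*

*(i) for some $i<3N$, a half of $I_i$ has rate greater than $(1+\alpha)\rho$;*

*(ii) $\rho_i\ge3\rho/4$ for all $i\le3N$, and $|\rho_{j+1}-\rho_j|\le\rho/\sqrt{\alpha N}$.*

*Proof.* The sequence $U_i=(1+\alpha)\rho-\rho_i$ is a martingale with $0\le U_0\le3\alpha\rho$. Let $\nu$ be the first $i$ such that $i=3N$, or $U_i>\rho/4$, or a half of $I_i$ has rate greater than $(1+\alpha)\rho$. This is a stopping time.

For $i<\nu$, the two possible values of $U_{i+1}$ are nonnegative and have mean at most $\rho/4$. Hence $0\le U_\nu\le\rho/2$. Optional stopping gives
$$
\mathbb P(U_\nu>\rho/4)\le12\alpha,\qquad \mathbb E\sum_{i<\nu}(\rho_{i+1}-\rho_i)^2\le\rho^2/4 .
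$$
If (i) fails and $U_\nu\le\rho/4$, then $\nu=3N$ and every $\rho_i$ with $i\le 3N$ is at least $3\rho/4$. By Markov's inequality, the event that $\nu=3N$ and $|\rho_{j+1}-\rho_j|>\rho/\sqrt{\alpha N}$ has probability at most $\alpha/4$. $\square$

From now on $\zeta$ is a standard Gaussian vector in $\mathbb R^d$, and $q=10^{-10}$. Take independent standard Gaussian vectors $A_1,A_2,B_1,B_2$ and put $\zeta_{ik}=(A_i+B_k)/\sqrt2$. For a Borel function $\Phi$, set
$$
\Box\Phi=\Phi(\zeta_{11})-\Phi(\zeta_{12})-\Phi(\zeta_{21})+\Phi(\zeta_{22}).
$$
This vanishes when $\Phi$ is affine. An affine function $\ell$ is called a *$\lambda$-fit* of $\Phi$ if $\mathbb P(|\Phi(\zeta)-\ell(\zeta)|>\lambda)\le q$.

**Lemma 3.3.** *Suppose that $\mathbb P(|\Box\Phi|>\sqrt q\,\lambda)\le q/8$ and that $\ell$ is a $\lambda$-fit of $\Phi$. Let $\bar R$ be $\Phi-\ell$ clipped to $[-\lambda,\lambda]$. Let $\ell'$ be an affine function within Gaussian $L^2$-distance $\sqrt q\,\lambda$ of*
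$$
p\mapsto\mathbb E\bar R(\zeta)+\langle\mathbb E[\bar R(\zeta)\zeta],p\rangle. \tag{2}
$$
*Then $\ell+\ell'$ is a $\lambda/2$-fit of $\Phi$.*

*Proof.* We have $\Box\bar R=\Box\Phi$ unless one of the four values is clipped. Therefore
$$
\mathbb E(\Box\bar R)^2\le q\lambda^2+16\lambda^2(4q+q/8)=67q\lambda^2 .
$$
Adjacent vertices $\zeta_{ik}$ have correlation $1/2$, and opposite ones are independent. The Hermite components $\bar R_k$ of degree $k$ thus satisfy
$$
\mathbb E(\Box\bar R)^2=\sum_{k\ge1}(4-8\cdot2^{-k})\|\bar R_k\|_2^2\ge2\sum_{k\ge2}\|\bar R_k\|_2^2 .
$$
Since (2) is $\bar R_0+\bar R_1$, we get $\|\bar R-\ell'\|_2^2\le35q\lambda^2$. Put $R'=\Phi-\ell-\ell'$ and $E=\{|R'|>\lambda/8\}$. The Gaussian measure $q'$ of $E$ is at most $q+64\cdot35q\le2300q$.

It remains to bring this measure back below $q$. Let $\theta=\mathbb P(\zeta_{12}\in E\mid\zeta_{11})=\mathbb P(\zeta_{21}\in E\mid\zeta_{11})$. Nelson's hypercontractive inequality from $L^2$ to $L^4$ holds for correlations up to $1/\sqrt3$, so $\mathbb E\theta^4\le q'^2$. Hence, outside a set of values of $\zeta_{11}$ of measure at most $256q'^2+q/2\le q$, we have
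$$
\theta<1/4\quad\text{and}\quad\mathbb P(|\Box\Phi|>\sqrt q\,\lambda\mid\zeta_{11})<1/4 .
$$
For such $\zeta_{11}$, with positive conditional probability the other three vertices avoid $E$ and $|\Box R'|\le\sqrt q\,\lambda$. It follows that $|R'(\zeta_{11})|\le3\lambda/8+\sqrt q\,\lambda\le\lambda/2$. $\square$

The last lemma corrects the slope of any affine function into an exact average of gradients.

**Lemma 3.4.** *Let $\Phi$ be Lipschitz, with $\nabla\Phi$ almost everywhere in a compact convex set $G$. Let $\ell$ be affine with slope $g_0$, let $R=\Phi-\ell$ and $\lambda>0$, and set*
$$
U=\mathbb E\big[\lambda\tanh(R(\zeta)/\lambda)\,\zeta\big],\qquad\pi=\mathbb E\big[\cosh^{-2}(R(\zeta)/\lambda)\big]. \tag{3}
$$
*Then $\|U\|\le\lambda$ and $g_0+U/\pi\in G$.*

*Proof.* The first claim follows from $|\tanh|\le1$. Gaussian integration by parts gives $U=\mathbb E[\cosh^{-2}(R/\lambda)(\nabla\Phi-g_0)]$. So $g_0+U/\pi$ is an average of $\nabla\Phi$ with positive weights. $\square$

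## 4 Numerical approximation

### 4.1 The multiscale variation method MVM

The method receives a point $x$, parameters $\delta,\varepsilon,L$, an integer $\Lambda$, and an approximation $\hat f$ of $f$. By translating and rescaling, we describe it for $x=0$, $\delta=2$ and $\varepsilon=1$, so that $L$ stands for $L/\varepsilon$. Set
$$
\alpha=(q/32)^2,\qquad T=\Lambda^2,\qquad\kappa=\Lambda^{-3},\qquad N=d\Lambda^7,\qquad n=d\Lambda^2 .
$$

---

**Algorithm 1: Multiscale Variation Method (MVM)**

Start from $K=B(0,1)$ and repeat at most $20d\Lambda$ times:

1. Let $w=\mathbb Ev$ and $M=\mathbb Evv^\top$, for $v$ uniform in $K$.
2. If $\hat f(w)\le\hat f(0)-1/8$, return $w$.
3. Run Algorithm 2 in the coordinates $M^{-1/2}v$, and intersect $K$ with the half-space that it returns.

Report "no move" if the loop ends, if Algorithm 2 fails, if an instruction is undefined, or if a query would leave $B(0,2)$.

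---

In the coordinates of line 3 we write $F$ for $\hat f$ and keep the names $K$ and $w$. The covariance of $K$ is now $I-ww^\top$, so $\|w\|\le1$. The standard deviation of $\langle g,\cdot\rangle$ on $K$ is
$$
\sigma(g)=\big(\|g\|^2-\langle g,w\rangle^2\big)^{1/2}.
$$
Lemma 3.1 gives $K\subset B(0,3d)$. Since $M\preceq I$, the change of coordinates does not increase Lipschitz constants.

A *segment* $(a,h,z)$ joins $a$ to $a+hz$. We call $h$ its length and $z$ its direction, and define its *rate* as
$$
\frac{F(a+hz)-F(a)}h+\frac14 .
$$

---

**Algorithm 2: Computation of a cut**

Draw a standard Gaussian vector $\xi_0$. Bisect the segment $(e^{-3\Lambda}\xi_0,1,w)$ a total of $6\Lambda$ times, always keeping a half of larger rate. Fail if the resulting rate is below $1/16$.

Then perform $T$ rounds. In each one, $(a,h,z)$ is the current segment and $\rho$ is its rate.

1. *Bend.* Draw standard Gaussian vectors $\xi_1,\xi_2$. Join $a$ to $a+hz$ by three consecutive segments of length $h/3$, with directions
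$$z+\kappa\xi_1,\qquad Z=z+\kappa(\xi_2-\xi_1),\qquad z-\kappa\xi_2 .$$
2. *Zoom.* Draw $t$ and $j$ as in Lemma 3.2. Let $c$ be the point at fraction $t$ of the middle segment. Compute the rates of the three segments, and of both halves of each dyadic subsegment of the middle one that contains $c$ and has level less than $3N$.
3. *Fit.* Put
$$h_i=2^{-i}h/3,\quad s=(t^2+(1-t)^2)^{-1/2},\quad r=\kappa sh_j/2,\quad\Phi(p)=F(c+rp)/r .$$
Start from $\ell\equiv\Phi(0)$ and $\lambda=e^{2\Lambda}$. While $\lambda\ge2\rho\,d^{-1/2}\Lambda^{-1/4}$, estimate (2) from $n$ fresh samples, add the estimate to $\ell$, and halve $\lambda$.
4. *Test.* Estimate (3) from $n$ fresh samples, obtaining $\hat U$ and $\hat\pi$. Put $\hat g=g_0+\hat U/\hat\pi$, where $g_0$ is the slope of $\ell$. If $\hat\pi\ge1/3$ and
$$\rho/16-1/2<\langle\hat g,w\rangle+\sigma(\hat g)/4, \tag{4}$$
record the half-space $\{v:\langle\hat g,v\rangle\le\rho/16-1/2\}$.
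5. *Escalate.* If a rate computed in line 2 exceeds $(1+\alpha)\rho$, make the first such segment the current one.

Return the first recorded half-space, or fail if there is none.

---

**Theorem 4.1.** *There is an absolute constant $\Lambda_0$ with the following property. Let $f$ be $L$-Lipschitz on a neighbourhood of $B(x,\delta)\subset\mathbb R^d$, let $0<\varepsilon\le L$, and let $\Lambda\ge\max\{\Lambda_0,\ln(2dL/\varepsilon)\}$ be an integer. Let $\hat f$ be a Borel function with*
$$
|\hat f-f|\le\delta\varepsilon\,2^{-d\Lambda^{10}}\quad\text{on }B(x,\delta). \tag{5}
$$
*Then the MVM evaluates $\hat f$ at $O(d^2\Lambda^{10})$ points of $B(x,\delta)$. It either returns $x^+\in B(x,\delta)$ with*
$$
\hat f(x^+)\le\hat f(x)-\delta\varepsilon/16,
$$
*or reports "no move". If $x$ is not $(\delta,\varepsilon)$-stationary for $f$, it reports "no move" with probability at most $e^{-\Lambda}$.*

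We first analyze one call to Algorithm 2, assuming that $x$ is not stationary. All implied constants are absolute, and $\Lambda_0$ is large compared with them. An event is *negligible* if its probability is at most $\exp(-\Omega(\Lambda^{3/2}))$. A union of $e^{O(\Lambda)}$ negligible events is negligible.

In the rescaled problem let $G=\partial_2f(0)$. There is a unit vector $u$ with $\langle g,u\rangle\le-1$ for all $g\in G$. Let $V$ consist of the $2d$ points $\frac34u\pm e_i/(4L)$. Then $V\subset B(0,1)$ and
$$
\langle g,v\rangle\le-1/2\quad\text{for all }g\in G\text{ and }v\in V. \tag{6}
$$
This relation is preserved when points and gradients are expressed in new linear coordinates.

For the analysis, redefine both $f$ and $\hat f$ outside $B(0,2)$ as
$$
p\mapsto\min_{p'\in B(0,2)}\Big[f(p')+\max_{g\in G}\langle g,p-p'\rangle\Big].
$$
By Lebourg's mean value theorem [5], this function equals $f$ on the ball. It is $L$-Lipschitz and its gradient lies in $G$ almost everywhere. The redefinition does not affect runs whose queries stay in the ball.

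**Proposition 4.1.** *Suppose that $V\subset K$ and $F(w)>F(0)-1/8$. Outside a negligible event, Algorithm 2 queries only points of the original ball $B(0,2)$ and returns a half-space containing $V$.*

*Proof.* We proceed in six steps.

**1. A priori bounds.** Outside a negligible event, all sampled Gaussian vectors have norm at most $\sqrt d+\Lambda$. The first segment then has rate at least $1/16$, and neither bisection nor escalation lowers the rate. Every direction differs from $w$ by at most $2T$ terms $\pm\kappa\xi$, so its norm is at most $4\sqrt d$.

Every query lies within distance
$$
e^{-3\Lambda}(\sqrt d+\Lambda)+2^{-6\Lambda}(5\sqrt d+\Lambda)\le1
$$
of the segment $[0,w]$, hence in the original ball. All lengths and all radii $r$ are at least $2^{-4d\Lambda^9}$. By (5), evaluation errors therefore change each rate, and each value of $\Phi$, by at most $2^{-d\Lambda^9}$.

Consequently $1/16\le\rho\le5L\sqrt d$ in every round, and there are $O(\Lambda)$ escalations in total. Line 3 performs $O(\Lambda)$ halvings and ends with
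$$
\rho\,d^{-1/2}\Lambda^{-1/4}\le\lambda<2\rho\,d^{-1/2}\Lambda^{-1/4}. \tag{7}
$$

We also need two standard sampling bounds. If $|\psi|\le\lambda$, the one-dimensional marginals of $\psi(\zeta)(1,\zeta)$ are sub-Gaussian with parameter $O(\lambda)$. Outside a negligible event, the error of its empirical mean over $n$ samples is

- $O(\lambda d^{-1/2}\Lambda^{-1/4})$ along a prescribed unit vector;
- $O(\lambda\Lambda^{-1/4})$ in norm, by a net argument.

In particular, the estimates of (2) have the accuracy required by Lemma 3.3.

**2. Every recorded half-space contains $V$.** Condition on everything that precedes line 4. Let $U$ and $\pi$ be given by (3) for the error-free version of $\Phi$. By Lemma 3.4, $g=g_0+U/\pi\in G$.

The integrands in (3) are Lipschitz in $R$, so the evaluation errors are absorbed in the sampling bounds. Outside a negligible event, for all $v\in V$,
$$
|\langle\hat U-U,v\rangle|=O(\lambda\|v\|d^{-1/2}\Lambda^{-1/4}),\qquad|\hat\pi-\pi|=O(d^{-1/2}\Lambda^{-1/4}).
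$$
Suppose that $\hat\pi\ge1/3$. Using $\|U\|\le\lambda$, $\|v\|\le3d$ and (7), we obtain
$$
|\langle\hat g-g,v\rangle|=O(\rho\Lambda^{-1/2})\le\rho/16,\qquad\|\hat g-g_0\|\le4\lambda. \tag{8}
$$
Together with (6), this gives $\langle\hat g,v\rangle\le\rho/16-1/2$.

**3. The accumulated bending is nearly orthogonal to $\hat g$.** We claim that, outside a negligible event, every round satisfies
$$
|\langle\hat g,Z-w\rangle|\le\|\hat g\|/8. \tag{9}
$$
Draw all random variables in advance. The *label* of a round lists its index, the outcomes of the initial bisections, the choice made in line 5 of each earlier round, and the number of halvings in its own line 3. By Step 1, we need only consider
$$
T\,2^{6\Lambda}(6N+4)^T\,O(\Lambda)=e^{O(\Lambda^3)}
$$
labels.

Fix a label, and define $c$, $Z$, $r$ and $\hat g$ by following it regardless of the rates. Condition on all the variables $t,j$ and on the samples used in lines 3 and 4. Then $r$ is constant, and $\hat g$ is a function of $c$ alone.

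The vector $Z-w$ is a linear combination of at most $2T$ bending vectors, with coefficients in $\{0,\pm\kappa\}$. The point $c$ is reached from the initial point of the first short segment along a polygonal path whose lengths sum to at most $2^{-6\Lambda}$. So $c$ is the sum of a constant, of $e^{-3\Lambda}\xi_0$, and of a combination of the bending vectors with coefficients at most $\kappa2^{-6\Lambda}$ in modulus.

Thus $(c,Z-w)$ is jointly Gaussian, with
$$
\operatorname{Cov}(c)=\omega I,\quad\omega\ge e^{-6\Lambda},\qquad\operatorname{Cov}(Z-w,c)=\gamma I,\quad|\gamma|\le2^{-6\Lambda}.
$$
We can therefore write
$$
Z-w=(\gamma/\omega)(c-\mathbb Ec)+Z',
$$
where $Z'$ is centred Gaussian and independent of $c$, with covariance at most $2T\kappa^2I=2\Lambda^{-4}I$.

The first summand has covariance at most $e^{-2\Lambda}I$. Except with probability $O(\exp(-\Lambda^{7/2}/2))$, its norm is at most $e^{-\Lambda}(\sqrt d+\Lambda^{7/4})\le1/16$, and
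$$
|\langle\hat g,Z'\rangle|\le\sqrt2\,\Lambda^{-1/4}\|\hat g\|\le\|\hat g\|/16 .
$$
A union bound over the labels proves (9).

**4. If escalation is unlikely, the round is likely to be regular.** Condition on the history before a round, with $\|z\|\le4\sqrt d$. Suppose that the conditional probability of escalation is at most $\alpha$. Let $m$ be the least integer with $2^m\ge80\sqrt d/\kappa$, so that $m\le N$. Consider two properties of a point $p$:

- (A) $\ |F(p-h_jZ/2)-2F(p)+F(p+h_jZ/2)|\le h_j\rho/\sqrt{\alpha N}$;
- (B) the segment $(p,h_{j+m},Z)$ has rate at least $3\rho/4$.

The three segments of line 1 have mean rate $\rho$. If none of their rates exceeds $(1+\alpha)\rho$, the middle one is at least $(1-2\alpha)\rho$. By Lemma 3.2, with probability at least $1-14\alpha$, (A) holds at the midpoint of the level-$j$ subsegment containing $c$, and (B) holds at the initial point of the level-$(j+m)$ one.

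Each of these two points has the form $c+\theta h_jZ$, where $|\theta|\le1$ and $\theta$ depends only on $(t,j)$. Let $\zeta$ be a fresh standard Gaussian vector. We have
$$
c=a+\tfrac h3\big((1+t)z+\kappa((1-t)\xi_1+t\xi_2)\big). \tag{10}
$$
Given $(t,j,Z,\zeta)$, the point $c$ is thus Gaussian with covariance $(h\kappa)^2I/18$. Replacing $c+\theta h_jZ$ by $c+r\zeta$ changes its joint law with $(t,j,Z)$ by at most
$$
O\big(2^{-N}\,\mathbb E[\|Z\|/\kappa+\|\zeta\|]\big)\le\alpha
$$
in total variation. Hence each of (A) and (B) fails at $p=c+r\zeta$ with probability at most $15\alpha$.

Call the round *regular* if, at $p=c+r\zeta$,
$$
\mathbb P(\text{(A) fails}\mid c,t,j)\le\sqrt\alpha\quad\text{and}\quad\mathbb P(\text{(B) fails}\mid c,t,j,Z)\le\sqrt\alpha .
$$
By Markov's inequality, the round is regular with probability at least $1-30\sqrt\alpha\ge1/2$.

**5. A regular round records a half-space, outside a negligible event.** By (10), the conditional law of $Z$ given $(c,t,j)$ is that of $\mu+\kappa s\zeta'$, with $\mu$ fixed and $\zeta'$ standard Gaussian. By the choice of $r$,
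$$
c+r\zeta\pm h_jZ/2=c\pm h_j\mu/2+r(\zeta\pm\zeta').
$$
The vectors $A=(\zeta+\zeta')/\sqrt2$ and $B=(\zeta-\zeta')/\sqrt2$ are independent and standard. Since $1\le s\le\sqrt2$, property (A) provides functions $\Phi_+$ and $\Phi_-$ such that
$$
\big|\Phi\big((A+B)/\sqrt2\big)-\Phi_+(A)-\Phi_-(B)\big|\le\frac{\rho}{\kappa\sqrt{\alpha N}}=\frac\rho{\sqrt{\alpha d\Lambda}}
$$
with probability at least $1-\sqrt\alpha$.

The functions $\Phi_\pm$ cancel in $\Box\Phi$. So $|\Box\Phi|\le4\rho/\sqrt{\alpha d\Lambda}$ except with probability $4\sqrt\alpha=q/8$. By (7), this bound is below $\sqrt q\,\lambda$ for every $\lambda$ used in line 3. The constant $\Phi(0)$ is an $e^{2\Lambda}$-fit, because $|\Phi(\zeta)-\Phi(0)|\le L\|\zeta\|+1$. Repeated use of Lemma 3.3 shows that the final $\ell$ is a $\lambda$-fit.

Now fix the sampled $Z$ and put $\eta=h_{j+m}/r$. The choice of $m$ gives
$$
\frac1{120\sqrt d}\le\eta\le\frac1{40\sqrt d}.
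$$
The law of $\zeta+\eta Z$ is therefore within total variation $1/10$ of that of $\zeta$. So there is a value of $\zeta$ for which (B) holds at $c+r\zeta$ and $|\Phi-\ell|\le\lambda$ at both $\zeta$ and $\zeta+\eta Z$. This gives
$$
\langle g_0,Z\rangle+1/4\ge3\rho/4-240\lambda\sqrt d .
$$
By (7) and (8), it follows that $\langle\hat g,Z\rangle\ge\rho/2-1/4$.

Put $b=\langle\hat g,w\rangle$. From (9) and $\|\hat g\|\le|b|+\sigma(\hat g)$ we get
$$
b+|b|/8+\sigma(\hat g)/8\ge\rho/2-1/4 .
$$
If $b\ge0$, then $b+\sigma(\hat g)/9\ge(4\rho-2)/9$. If $b<0$, then $b+\sigma(\hat g)/7\ge(4\rho-2)/7$. In both cases (4) holds.

Finally, since $\ell$ is a $\lambda$-fit, the mean of $\hat\pi$ is at least $(1-q)\cosh^{-2}(1)>0.4$. So $\hat\pi\ge1/3$, and a half-space is recorded.

**6. Conclusion.** As long as $\|z\|\le4\sqrt d$, Step 4 shows that each round escalates or is regular with conditional probability at least $\alpha$. By Chernoff's bound, outside a negligible event this happens in at least $\alpha\Lambda^2/2$ rounds. Only $O(\Lambda)$ rounds escalate, so some round is regular. Steps 5 and 2 complete the proof. $\square$

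*Proof of Theorem 4.1.* Every round that is executed has $\rho\ge1/16$, so it uses $O(N+\Lambda n)=O(d\Lambda^7)$ evaluations. There are $\Lambda^2$ rounds per cut and at most $20d\Lambda$ cuts, which gives the count. A decrease of $1/8$ in the rescaled problem is a decrease of $\delta\varepsilon/16$ in the original one.

Suppose that $x$ is not stationary. By Proposition 4.1 and induction, outside a negligible event every call to Algorithm 2 succeeds and $V\subset K$ throughout. Then $K$ always contains a ball of radius $1/(4L\sqrt d)$.

By (4) and Lemma 3.1, each cut multiplies the volume of $K$ by at most $1-1/e+1/4<0.89$. Hence there are at most $9d\ln(4L\sqrt d)\le18d\Lambda$ cuts, and the method must return a point in line 2. $\square$

**Corollary 4.1.** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz with $f(x^0)-\inf f\le\Delta$. Let $\delta>0$, $0<\varepsilon\le L$ and $0<\beta<1$. With probability at least $1-\beta$, repeated use of the MVM stops at a $(\delta,\varepsilon)$-stationary point. The number of exact evaluations of $f$ is*
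$$
O\Big(d^2\Big(1+\frac\Delta{\delta\varepsilon}\Big)\ln^{10}\Big[\frac{2dL}{\varepsilon\beta}\Big(2+\frac\Delta{\delta\varepsilon}\Big)\Big]\Big).
$$

*Proof.* Stop at the first "no move". There are at most $1+16\Delta/(\delta\varepsilon)$ calls. Take the least admissible $\Lambda$ for which this number times $e^{-\Lambda}$ is at most $\beta$. $\square$

Because a step is only polylogarithmic in $L/\varepsilon$, the method also converges nearly linearly under the gradient inequality of Davis and Jiang [7]. Their method is local and dimension-free, but it uses subgradients and a smooth substructure of $f$. The next result needs only the inequality, assumed on a sublevel set.

**Corollary 4.2.** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz with $f(x^0)-\inf f\le\Delta$, and let $D>0$ and $0<\mu\le1$ be given. Suppose that for every $x$ with $f(x)\le f(x^0)$ there is $\delta\in\,]0,D]$ such that*
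$$
\delta\operatorname{dist}(0,\partial_\delta f(x))\ge\mu\,(f(x)-\inf f).
$$
*Then $\tilde O(d^2/\mu)$ exact evaluations give, with probability at least $1-\beta$, a point with $f(x)-\inf f\le\tau$. The hidden factor is polylogarithmic in $d$, $LD/\tau$, $\Delta/\tau$, $1/\mu$ and $1/\beta$.*

*Proof.* In one sweep, run the MVM from the current point for all pairs
$$
\delta'=2^{-i}D\ge\frac{\mu\tau}{2L},\qquad\varepsilon'=2^{-k}L\ge\frac{\mu\tau}{2D},\qquad i,k\in\{0,1,2,\dots\},
$$
and keep the best point.

Suppose that the current gap exceeds $\tau$. Take $\delta$ from the hypothesis and put $\gamma=\operatorname{dist}(0,\partial_\delta f(x))$. Then $\delta\ge\mu\tau/L$ and $\gamma\ge\mu\tau/D$, so some pair satisfies $\delta/2\le\delta'\le\delta$ and $\gamma/2\le\varepsilon'<\gamma$. By Theorem 4.1, the sweep multiplies the gap by at most $1-\mu/64$, except with probability $e^{-\Lambda}$. Hence $\lceil64\mu^{-1}\ln(\Delta/\tau)\rceil$ sweeps suffice. $\square$

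### 4.2 The bilevel multiscale variation method BMVM

In the BMVM the leaders take turns, starting from $x^0$. Leader $i$ applies the MVM to $\varphi_i(\cdot,x_{-i})$ and adopts the returned point, if there is one. Each value is obtained from the routine in $(\mathcal F)$, run accurately enough for (5). The method stops when two consecutive turns report "no move". The potential is never evaluated.

**Theorem 4.2.** *Assume $(\mathcal F)$, $(\mathcal L)$ and $(\mathcal G)$. Let $d=\max\{p_1,p_2\}$, $0<\delta\le1$, $0<\varepsilon\le L$ and $0<\beta<1$. Put*
$$
J=2+\frac{34\Delta}{\delta\varepsilon},\qquad\Lambda=\Big\lceil\max\Big\{\Lambda_0,\ln\frac{2dLJ}{\varepsilon\beta}\Big\}\Big\rceil .
$$

*(i) The BMVM stops after $O(d^2\Lambda^{10}J)$ evaluations of the leaders' costs. With probability at least $1-\beta$, its output is $(\delta,\varepsilon)$-stationary for (BNP).*

*(ii) Suppose also that each $\varphi_i$ is convex in $x_i$. Then the output satisfies (1) with probability at least $1-\beta$. Let $x^k$ be the outputs for parameters $\delta_k\to0$, $\varepsilon_k\to0$ and $\sum_k\beta_k<\infty$. Then $(x^k,y(x^k))_k$ is bounded, and almost surely all its cluster points solve (BNP).*

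*Proof.* By Theorem 4.1, (5) and $(\mathcal G)$, each move decreases $P$ by at least $\delta\varepsilon/17$. So the iterates stay in $\{P\le P(x^0)\}$, there are at most $17\Delta/(\delta\varepsilon)$ moves, and there are at most $J$ turns. Except with probability $Je^{-\Lambda}\le\beta$, "no move" is reported only at points that are stationary for the leader concerned. The last two turns take place at the same point, which proves (i).

In (ii), inequality (1) follows from Proposition 2.1, and boundedness from $(\mathcal G)$ and $(\mathcal F)$. By the Borel–Cantelli lemma, almost surely $x^k$ satisfies (1) with $(\delta_k,\varepsilon_k)$ for all large $k$. Passing to the limit along a convergent subsequence gives the equilibrium inequalities. $\square$

**Remark 4.1.** If the lower-level routine converges R-linearly, as in Remark 2.1, accuracy (5) takes $\tilde O(d)$ of its iterations per evaluation. The implied constant depends on the lower-level data.

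### 4.3 Lower bounds

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that a randomized algorithm uses at most $Q$ exact values. Suppose also that, for every $L$-Lipschitz $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$, it returns a $(\delta,\varepsilon)$-stationary point with probability at least $2/3$.*

*(i) If $d\ge C$, $\Delta\ge6\delta\varepsilon$ and $L\ge9\varepsilon\sqrt d$, then $Q\ge c\,d^2/\ln^3d$.*

*(ii) If $\Delta\ge C\delta\varepsilon$, $L\ge\Delta/\delta$ and $d\ge C\ln(\Delta/(\delta\varepsilon))$, then $Q\ge c\,d\Delta/(\delta\varepsilon)$.*

Apply (i) with $\Delta=6\delta\varepsilon$, and (ii) with $d$ of order $\ln(\Delta/(\delta\varepsilon))$, each with the least allowed $L$. It follows that a general bound $\tilde O(d^a(1+\Delta/(\delta\varepsilon))^b)$ requires $a\ge2$ and $b\ge1$.

Nearly quadratic lower bounds for convex minimization from exact values are known; see [9, 22] and their references. Part (i) is a bound of that kind, proved directly in the form needed here. Part (ii) uses a hidden path in the manner of Vavasis [21].

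*Proof of (i).* By rescaling, take $\delta=1/2$ and $\varepsilon=1/3$, so that $\Delta\ge1$ and $L\ge3\sqrt d$. Let $k=\lfloor d/(C'\ln d)\rfloor$, with $C'$ a large constant. Draw independent standard Gaussian vectors $a_1,\dots,a_k$, and put
$$
b_i=\sqrt{k/d}\,a_i,\qquad w=\frac1k\sum_ib_i,\qquad f(z)=\max\Big\{-1,\ \max_i\langle b_i,z\rangle+\frac{\|z\|}4\Big\}.
$$
By Gaussian concentration, with probability at least $0.99$ we have $\|w\|\le5/4$, and $\|b_i\|\le2\sqrt k$ and $\langle b_i,w\rangle\ge3/4$ for all $i$. On this event $f$ is admissible. Moreover, wherever $f>-1$, every subgradient has component at least $3/5-1/4>1/3$ along $w$.

A stationary point $z$ is therefore within distance $1/2$ of $\{f=-1\}$. This forces $\langle w,z\rangle+\|z\|/4\le-1+3/4<0$. So the normalized output $v$ satisfies
$$
\mathbb E\langle w,v\rangle^2\ge1/32. \tag{11}
$$

We answer a query $z$ through elementary questions. Scan the indices in a fresh random order. Reveal $\langle a_i,z\rangle$ for the first index. For each later index, ask whether $\langle a_i,z\rangle$ exceeds the current record, and reveal it if it does. The expected number of records is at most $1+\ln k$. Listing their positions shows that the yes/no answers have entropy $O(\ln^2k)$.

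Given the transcript, the $a_i$ remain independent. Each is a standard Gaussian vector conditioned on its projection $\bar a_i$ onto a subspace, and then on a polyhedron of conditional probability $p_i$. By Jensen's inequality, its conditional mean $m_i$ satisfies $\|m_i\|^2\le\|\bar a_i\|^2+2\ln(1/p_i)$. Put
$$
\Psi=\sum_i\big(\|\bar a_i\|^2/4+\ln(1/p_i)\big).
$$

A yes/no question increases $\Psi$ in expectation by the conditional entropy of the answer. A revealed value adds at most one coordinate $y$ to some $\bar a_i$, and the density of $y$ relative to the standard normal law is $p_i^{\rm new}/p_i^{\rm old}$. The variational inequality for relative entropy gives
$$
\mathbb Ey^2/4\le\mathbb E\ln(p_i^{\rm new}/p_i^{\rm old})+\tfrac12\ln2 .
$$
So a revealed value increases $\Psi$ in expectation by at most $\frac12\ln2$. At the end of the run,
$$
\sum_i\mathbb E\|m_i\|^2\le4\,\mathbb E\Psi=O(Q\ln^2k).
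$$

Each elementary question changes only one $m_i$, so these martingales are orthogonal. By the Brascamp–Lieb inequality [3], conditioning a standard Gaussian vector on a convex set leaves its covariance at most $I$. Therefore
$$
\mathbb E\langle w,v\rangle^2\le\frac1{kd}\sum_i\mathbb E\|m_i\|^2+\frac1d=O\Big(\frac{Q\ln^2k}{kd}\Big)+\frac1d .
$$
Comparison with (11) proves (i). $\square$

*Proof of (ii).* Put $n=\lfloor\Delta/(6000\,\delta\varepsilon)\rfloor$ and $m=d-1$, and rescale to $\delta=1$ and $\varepsilon=1/30$. Let $w_0=w_1=0$, and let $w_2,\dots,w_n$ be independent and uniform on the sphere of radius $100$ in $\mathbb R^m$.

Let $W$ be piecewise linear with $W(200j)=w_j$, and constant outside $[0,200n]$. It is $1$-Lipschitz. For $(s,z)\in\mathbb R\times\mathbb R^m$, put $r=\|z-W(s)\|$ and
$$
f(s,z)=|s|+\frac{\|z\|}{20}-\big(10+2\min\{s_+,200n\}\big)\min\Big\{1,\frac{(14-r)_+}{10}\Big\}.
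$$
This function is $65n$-Lipschitz and $f(0)-\inf f\le200n$, so it is admissible.

We claim that every stationary point has $s\ge200n-1$ and $r<9$. Consider any other point. If $r\le5/2$, then $\partial_sf=-1$ on the whole unit ball around it. Otherwise put $e=(z-W(s))/r$ and use the direction $(b,-e)$, where
$$
b=\begin{cases}1/10&\text{if }r<9,\\-\operatorname{sign}(s)/10&\text{if }r\ge9\text{ and }|s|>1,\\0&\text{if }r\ge9\text{ and }|s|\le1.\end{cases}
$$
On the unit ball the vector $z-W(s)$ changes by less than $3/2$, so its cosine with $e$ is at least $4/5$. The derivative of $r$ along $(b,-e)$ is thus at most $-7/10$.

Where $4<r<14$, the derivative of $f$ is at most $1/10+1/20-7/10$. Elsewhere in the ball it is at most $-1/10+1/20$ in the first two cases. In the third case $W=0$ on the ball, and the derivative is at most $-1/25$. Since $\|(b,-e)\|<1.01$, every element of $\partial_1f$ has norm greater than $1/30$. This proves the claim.

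Suppose now that $Q\le(n-2)\lfloor m/4\rfloor$. Divide the queries into stages $j=1,\dots,n-2$, of at most $\lfloor m/4\rfloor$ queries each, and reveal $w_0,\dots,w_j$ at the start of stage $j$. During that stage:

- a query with $s\le200(j+1)$ is answered from at most one linear measurement of $w_{j+1}$, whose norm is known;
- any other query is answered with $|s|+\|z\|/20$.

An answer of the second kind is wrong only if $r<14$. In that case $W(s)$ gives weight at least $1/2$ to some unrevealed $w_i$. This $w_i$ lies within distance $28$ of a point $p$ determined by the query and the other vertices.

Condition on the other vertices. The projection of $w_i$ onto the span of $p$ and of the directions in which $w_i$ has been measured would then have squared norm greater than $0.9\|w_i\|^2$. By rotation invariance, this norm is stochastically dominated by that of a projection onto a fixed subspace of dimension $\lfloor m/4\rfloor+1$. So the event has probability $e^{-\Omega(m)}$.

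The same bound applies to an output with $s\ge200n-1$ and $r<9$. The algorithm thus succeeds with probability at most $nm\,e^{-\Omega(m)}<2/3$, a contradiction. $\square$
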